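# A Short Proof of Finite/Fixed-Time Stability for Homogeneous Control Systems with State Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the stabilization theorem of Zhou, Polyakov, Zheng and Nagahara. The theorem concerns a continuous, globally asymptotically stable control system that is homogeneous under a discrete dilation acting on both the state and its measurement. If the relative quantization error is small in the homogeneous norm, then the quantized system is finite-time, exponentially or nearly fixed-time stable, according to the sign of the degree. The proof uses the Arzelà–Ascoli theorem once and then compares each trajectory with a solution of a scalar equation. It needs no Lyapunov function and no iteration over scales, and it treats all degrees together. An example shows that homogeneity of the nominal closed-loop vector field alone is not sufficient. As a by-product, the converse Lyapunov theorem for discretely homogeneous, upper semicontinuous inclusions with nonempty compact convex values is proved without using any other converse theorem.

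*Index Terms:* homogeneous system, discrete dilation, state quantization, finite/fixed-time stability.

## I. Introduction

A digital controller receives a quantized copy of the state, so the loop that is implemented differs from the loop that was designed. For linear systems, stability survives when the quantization error is a small fraction of the state. This is the basis of logarithmic quantization [1] and of the sector bound approach [2].

Zhou, Polyakov, Zheng and Nagahara [3, Theorem 5] extended this principle to nonlinear systems that are homogeneous with respect to a discrete dilation. Their proof follows the *Lyapunov approach*. It starts from the smooth converse theorem of Clarke, Ledyaev and Stern [4], builds a homogeneous Lyapunov function by a discrete version of Rosier's construction [5], and estimates its derivative along the quantized system. Most of the difficulty lies in the converse theorem.

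For continuous dilations there is also a more elementary *contraction approach*, which is the closest earlier work. It appears in Filippov's book [6] for the standard dilation, in [7], [8] for weighted dilations and negative degrees, and in [9] for arbitrary degrees (see also [10] for a related class of Filippov systems). It can be adapted to discrete dilations. One first shows that the nominal solutions converge uniformly on a ball. Continuous dependence of solution sets then shows that the perturbed solutions contract this ball with bounded overshoot. Finally, the contraction is iterated over all scales, and the transition times are summed according to the sign of the degree.

Both approaches build a global object, either a Lyapunov function or an infinite sequence of contractions. We show that *it is enough to inspect a trajectory at one scale, namely the scale at which the desired estimate first fails*. The contributions are the following.

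1) *A short proof of the stabilization theorem.* One compactness argument replaces the first two steps of the contraction approach, and one first-contact argument replaces the iteration and the summation. The result is a single estimate that contains all three convergence rates. As in [3], the data are only continuous, solutions may be nonunique, and the quantizer need not be homogeneous. The dilation must act on the measurement as well as on the state. The proof in [3] uses homogeneity in this sense too, and Example 1 shows that the theorem fails otherwise.

2) *A direct proof of the converse theorem.* The same estimate yields the converse Lyapunov theorem [3, Theorem 2] under its original hypotheses. This supplement is not used in the proof of the stabilization theorem.

The individual tools are classical. The compactness of approximate solutions is used as in [6], first-contact arguments are standard for differential inequalities, and rescaling at a point where a bound fails is familiar from blow-up arguments [11]. To our knowledge, they have not been combined in this way for homogeneous control systems. The smoothing in the Appendix is a dilation-equivariant version of the variable-radius mollification of [12, Chapter 7], [13], [14].

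Section II recalls dilations and introduces the scalar comparison equation. Section III states the assumptions. Section IV contains the whole proof of the stabilization theorem. Section V states the converse theorem, which is proved in the Appendix.

*Notations:* $\|x\|=\sqrt{x^\top Px}$ with $P\succ0$ is a weighted Euclidean norm in $\mathbb R^n$; $\mathbb B$ is its closed unit ball; $\overline{\mathrm{co}}$ denotes the closed convex hull. A *curve* is a locally absolutely continuous function of time. An *arc* of a curve is its restriction to a compact interval, shifted to start at time $0$.

## II. Preliminaries on Homogeneity

Let $G_{\mathbf d}\in\mathbb R^{n\times n}$ be anti-Hurwitz, and let $\mathbf d(s)=e^{sG_{\mathbf d}}$, $s\in\mathbb R$, be the linear dilation that it generates. Given $a>0$, the *discrete dilation* $\mathfrak d$ is the restriction of $\mathbf d$ to $\mathcal S=a\mathbb Z$.

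**Definition 1** [3]. A single-valued or set-valued vector field $F$ (resp., a function $V$) is *$\mathfrak d$-homogeneous of degree $\mu$* if
$$F(\mathfrak d(s)x)=e^{\mu s}\mathfrak d(s)F(x)\qquad(\text{resp., } V(\mathfrak d(s)x)=e^{\mu s}V(x))$$
for all $x\in\mathbb R^n$ and $s\in\mathcal S$.

Let $\mathbf d$ be monotone, that is, let $s\mapsto\|\mathbf d(s)x\|$ be strictly increasing for each $x\ne\mathbf 0$. The *canonical homogeneous norm* [15] is then defined by $\|\mathbf 0\|_{\mathbf d}=0$ and by $\|x\|_{\mathbf d}=e^s$, where $\|\mathbf d(-s)x\|=1$. It is continuous and satisfies
$$\|\mathbf d(s)x\|_{\mathbf d}=e^s\|x\|_{\mathbf d}.$$
Its balls $\{\|x\|_{\mathbf d}\le r\}=\mathbf d(\ln r)\mathbb B$ are compact and shrink to the origin as $r\to0$.

Fix $\mu\in\mathbb R$. The *rescalings* of a curve $x$ are the curves
$$x_s(t)=\mathfrak d(s)\,x(e^{\mu s}t),\qquad s\in\mathcal S. \tag{1}$$
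We compare $\|x(t)\|_{\mathbf d}$ with positive solutions of the scalar equation
$$\dot r=-\lambda r^{1+\mu},\qquad\lambda>0. \tag{2}$$
This equation has the same symmetry: if $r$ solves (2), then so does $r_s(t)=e^sr(e^{\mu s}t)$. The solution with initial value $r_0$, continued by zero if it reaches zero, is
$$\beta(r_0,t)=\begin{cases}\max\{r_0^{|\mu|}-|\mu|\lambda t,\,0\}^{1/|\mu|},&\mu<0,\\ r_0e^{-\lambda t},&\mu=0,\\ r_0\,(1+\mu\lambda r_0^{\mu}t)^{-1/\mu},&\mu>0.\end{cases} \tag{3}$$
For fixed $t\geq0$, it is continuous and nondecreasing in $r_0\ge0$, and it is positive for large $r_0$.

## III. Problem Formulation

Let $f:\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^n\to\mathbb R^{n\times p}$ and $u:\mathbb R^n\to\mathbb R^p$ be continuous. For a state $x$ and a measurement $y$, put
$$H(x,y)=f(x)+g(x)u(y),\qquad h(x)=H(x,x).$$
The nominal system is
$$\dot x=h(x), \tag{4}$$
and the system with a quantizer $\mathfrak q$ is
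$$\dot x=H(x,\mathfrak q(x)). \tag{5}$$
Here $\mathfrak q:\mathbb R^n\to\mathbb R^n$ may be any measurable, locally bounded map.

Solutions of (5) are Filippov solutions. For a measurable, locally bounded field $\phi$, these are the curves that satisfy
$$\dot x\in\bigcap_{\eta>0}\ \bigcap_{N\text{ null}}\overline{\mathrm{co}}\ \phi\big((x+\eta\mathbb B)\setminus N\big) \tag{6}$$
almost everywhere. They exist from every initial state and can be continued as long as they remain bounded [6].

**Assumption 1.** System (4) is globally asymptotically stable: its origin is Lyapunov stable, and every maximal solution is defined for all $t\geq 0$ and tends to the origin.

**Assumption 2.** The control system is $\mathfrak d$-homogeneous of degree $\mu$, in the sense that
$$H(\mathfrak d(s)x,\mathfrak d(s)y)=e^{\mu s}\mathfrak d(s)H(x,y) \tag{7}$$
for all $s\in\mathcal S$, $x\in\mathbb R^n$ and $y\in\{x,\mathfrak q(x)\}$.

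**Remark 1.** For $y=x$, identity (7) is the homogeneity of $h$. The case $y=\mathfrak q(x)$ is not displayed in the statement of [3, Theorem 5], but its proof invokes it, as part of homogeneity, to rescale the term $g(x)[u(\mathfrak q(x))-u(x)]$. In the numerical example of [3], identity (7) holds for all $y$, so it places no restriction on the quantizer. The next example shows that the case $y=\mathfrak q(x)$ cannot be omitted.

**Example 1.** Let $n=1$, $\mathbf d(s)=e^s$, $f(x)=x^3-x$, $g=1$ and $u(x)=-x^3$. Then $h(x)=-x$ is homogeneous and satisfies Assumption 1. Given $\theta>1$, let $\mathfrak q$ be the odd function equal to $\theta^i$ on $[\theta^i,\theta^{i+1})$, $i\in\mathbb Z$. Then $|\mathfrak q(x)-x|\le(\theta-1)|x|$. On the $i$th cell, (5) reads $\dot x=x^3-x-\theta^{3i}$. This expression is negative at the left end of the cell and, for large $i$, positive near the right end. Hence (5) has nonzero equilibria, however close $\theta$ is to $1$.

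## IV. Homogeneous Stabilization with Quantization

We begin with a lemma that does not involve homogeneity. It says that an approximate solution of (4) can neither stay long in a compact shell nor climb through it from the inner boundary to the unit sphere.

**Lemma 1.** *Let Assumption 1 hold and let $R>1$. Then there exist $\delta\in(0,1)$ and $k\in\mathbb N$ such that every curve*
$$y:[0,L]\to A:=\{z\in\mathbb R^n:\ \delta\le\|z\|_{\mathbf d}\le R\}$$
*with*
$$\|\dot y-h(y)\|\le1/k\quad\text{almost everywhere} \tag{8}$$
*has the following properties:*

*(a) $L<k$;*

*(b) if $\|y(0)\|_{\mathbf d}=\delta$, then $\|y(L)\|_{\mathbf d}<1$.*

*Proof.* By Lyapunov stability, choose $\delta\in(0,1)$ such that the solutions of (4) starting in $\{\|z\|_{\mathbf d}\le\delta\}$ remain in $\{\|z\|_{\mathbf d}<1\}$.

Suppose that for each $k$ some curve $y_k:[0,L_k]\to A$ satisfies (8) and violates (a) or (b). Extend $y_k$ as a constant for $t\ge L_k$. Since $h$ is bounded on the compact set $A$, these curves have a common Lipschitz constant. By the Arzelà–Ascoli theorem, along a subsequence $y_k\to y$ locally uniformly and $L_k\to L\in[0,\infty]$. For $t<L$ we pass to the limit in
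$$\Big\|y_k(t)-y_k(0)-\int_0^th(y_k(\tau))\,d\tau\Big\|\le\frac tk$$
and find that $y$ solves (4) up to time $L$.

Since $y$ stays in $A$, attractivity of the origin gives $L<\infty$. Thus, for large $k$, the curve $y_k$ satisfies (a) and must violate (b). In the limit, $\|y(0)\|_{\mathbf d}=\delta$ and $\|y(L)\|_{\mathbf d}\ge1$, which contradicts the choice of $\delta$. ∎

The next result is [3, Theorem 5], together with a decay estimate.

**Theorem 1.** *Let Assumption 1 hold. There exist $\epsilon>0$, $\lambda>0$ and $M>1$, independent of the quantizer, with the following property. If Assumption 2 holds and*
$$\|\mathfrak q(x)-x\|_{\mathbf d}\le\epsilon\|x\|_{\mathbf d},\qquad\forall x\in\mathbb R^n, \tag{9}$$
*then every maximal solution of (5) is defined for all $t\ge0$ and satisfies*
$$\|x(t)\|_{\mathbf d}\le\beta\big(M\|x(0)\|_{\mathbf d},\,t\big). \tag{10}$$
*In particular, (5) is globally uniformly asymptotically stable, and it is*

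- *globally uniformly finite-time stable if $\mu<0$;*
- *globally uniformly exponentially stable (in the homogeneous norm) if $\mu=0$;*
- *globally uniformly nearly fixed-time stable if $\mu>0$.*

*Proof.* Take $\delta$, $k$ and $A$ from Lemma 1 with $R=2e^a$, and put
$$M=\frac R\delta,\qquad\lambda=\frac1k\int_{e^a}^R\frac{dr}{r^{1+\mu}}.$$
Thus a solution of (2) needs exactly time $k$ to decrease from $R$ to $e^a$. By uniform continuity of $H$ on compact sets, choose $\epsilon>0$ such that
$$\|H(z,z+w)-h(z)\|\le1/k\quad\text{whenever}\quad\|z\|_{\mathbf d}\le2R,\ \ \|w\|_{\mathbf d}\le2R\epsilon. \tag{11}$$

**Rescaling.** Let $x$ solve (5), and let $s\in\mathcal S$. Definition (6) commutes with invertible linear changes of the state and with constant changes of the time scale. By (7), the curve $x_s$ is therefore a Filippov solution of
$$\dot z=H(z,\mathfrak q_s(z)),\qquad\mathfrak q_s(z):=\mathfrak d(s)\,\mathfrak q(\mathfrak d(-s)z).$$
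The map $\mathfrak q_s$ also satisfies (9). By (11), this right-hand side lies in $h(z)+k^{-1}\mathbb B$ on the open set $\{\|z\|_{\mathbf d}<2R\}$. So does its Filippov set (6), because $h$ is continuous and $\mathbb B$ is closed and convex. Lemma 1 now gives:

$(\ast)$ *every arc of every rescaling $x_s$ that lies in $A$ satisfies (a) and (b).*

**First contact.** We show that any curve $x$ with property $(\ast)$ satisfies (10). Suppose that (10) fails at a time $t_1$. By the properties of $\beta(\cdot,t_1)$, there is $r_0>M\|x(0)\|_{\mathbf d}$ with $0<\beta(r_0,t_1)<\|x(t_1)\|_{\mathbf d}$. Then $r=\beta(r_0,\cdot)$ is a positive solution of (2) on $[0,t_1]$ that starts above $\|x\|_{\mathbf d}$ and ends below it. Let $t_*$ be the first time at which the two functions meet, so that
$$M\|x(0)\|_{\mathbf d}<r(0),\qquad\|x\|_{\mathbf d}\le r\ \text{ on }[0,t_*],\qquad\|x(t_*)\|_{\mathbf d}=r(t_*). \tag{12}$$
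Replacing $(x,r,t_*)$ by $(x_s,r_s,e^{-\mu s}t_*)$ preserves $(\ast)$, (2) and (12), and it multiplies $r(t_*)$ by $e^s$. We may therefore assume that $1\le r(t_*)\le e^a$. In particular, $x(t_*)\in A$.

Let $t_0\ge0$ be the smallest time such that $x([t_0,t_*])\subset A$. By (a), $t_*-t_0<k$, so the choice of $\lambda$ gives
$$\|x(t_0)\|_{\mathbf d}\le r(t_0)<R. \tag{13}$$
If $t_0=0$, then (12) and (13) give $\|x(0)\|_{\mathbf d}<R/M=\delta$, although $x(0)\in A$. Hence $t_0>0$, and $x(t_0)$ lies on the boundary of $A$. By (13), it lies on the inner boundary, that is, $\|x(t_0)\|_{\mathbf d}=\delta$. Now (b) gives $\|x(t_*)\|_{\mathbf d}<1\le r(t_*)$, which contradicts (12). This proves (10).

**Convergence rates.** By (10), solutions are bounded and hence defined for all $t\ge0$. Since $\beta(r_0,t)\le r_0$ and $\beta(r_0,t)\to0$ as $t\to\infty$, the system is globally uniformly asymptotically stable. The three remaining assertions are read from (3):
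$$\begin{aligned}
\mu<0:&\quad x(t)=\mathbf 0\ \text{ for all }\ t\ge\frac{(M\|x(0)\|_{\mathbf d})^{|\mu|}}{|\mu|\lambda};\\
\mu=0:&\quad\|x(t)\|_{\mathbf d}\le Me^{-\lambda t}\|x(0)\|_{\mathbf d};\\
\mu>0:&\quad\|x(t)\|_{\mathbf d}\le(\mu\lambda t)^{-1/\mu}\ \text{ for all }t>0\text{ and all }x(0).
\end{aligned}$$
∎

**Remark 2.** The Lyapunov inequality in [3] also gives exponential decay in the homogeneous norm, since the Lyapunov function there is comparable to a power of $\|\cdot\|_{\mathbf d}$. Neither proof provides a numerical value of $\epsilon$.

## V. Converse Lyapunov Theorem for Discrete Dilations

In [3], the stabilization theorem is deduced from the following result. Here the order is reversed, and the Lyapunov function is obtained from estimate (10).

**Theorem 2** (cf. [3, Theorem 2]). *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values, and let it be $\mathfrak d$-homogeneous of degree $\mu$. Let $m>0$. The inclusion $\dot x\in F(x)$ is globally uniformly asymptotically stable if and only if there exist $\rho>0$ and a positive definite function $V\in C(\mathbb R^n)\cap C^1(\mathbb R^n\setminus\{\mathbf 0\})$, $\mathfrak d$-homogeneous of degree $m$, such that*
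$$\frac{\partial V(x)}{\partial x}\,v\le-\rho V^{1+\mu/m}(x),\qquad\forall x\ne\mathbf 0,\ \forall v\in F(x). \tag{14}$$
*In that case $V$ can be chosen $C^\infty$ away from the origin, and the inclusion has the convergence rates listed in Theorem 1.*

See the Appendix for the proof.

## VI. Conclusion

Under Assumptions 1 and 2, stability of a homogeneous system with a small relative quantization error follows from two facts. Approximate solutions can neither linger in a compact shell nor climb from its inner boundary to the unit sphere. Any first contact with a slow solution of $\dot r=-\lambda r^{1+\mu}$ can be moved into that shell by a discrete dilation. The degree enters only through the scalar equation, so the finite-time, exponential and nearly fixed-time cases share one proof.

## Appendix

### Proof of Theorem 2

The statement does not depend on $P$, so we choose $P\succ0$ with $PG_{\mathbf d}+G_{\mathbf d}^\top P\succ0$. By the implicit function theorem, $\|\cdot\|_{\mathbf d}$ is then $C^\infty$ away from the origin.

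**Sufficiency:** The ratio $V^{1/m}(x)/\|x\|_{\mathbf d}$ is invariant under $\mathfrak d$, and it is positive and continuous on the compact set $\{1\le\|x\|_{\mathbf d}\le e^a\}$. It therefore lies between two positive constants. Along a solution, the continuous function $r=V^{1/m}(x)$ satisfies $\dot r\le-(\rho/m)r^{1+\mu}$ at almost every time at which it is positive. Hence $r(t)\le\beta(r(0),t)$ with $\lambda=\rho/m$. Stability and the rates follow from (3).

**Necessity:** If $V$ satisfies (14) with degree $m$, then $V^{m'/m}$ satisfies it with degree $m'>0$ and constant $\rho m'/m$. We may thus assume that $m+\mu>0$.

**Admissible curves.** Lemma 1 holds for the inclusion, with (8) replaced by
$$\dot y\in F(y+k^{-1}\mathbb B)+k^{-1}\mathbb B. \tag{15}$$
Since $F$ is bounded on compact sets, only the passage to the limit changes, and it is the usual one [6]. Let the limit $y$ be differentiable at $t<L$, and let $\eta>0$. By upper semicontinuity, for all large $k$ we have $\dot y_k\in F(y(t))+\eta\mathbb B$ almost everywhere on a fixed neighborhood of $t$. This closed convex set contains the nearby difference quotients of $y_k$, hence those of $y$, and hence $\dot y(t)$. Letting $\eta\to0$ gives $\dot y(t)\in F(y(t))$.

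Fix $R,\delta,k,A,M,\lambda$ as in the proof of Theorem 1. Call a curve $y:[0,T]\to\mathbb R^n$, $T\geq0$, *admissible* if each rescaling $y_s$ satisfies (15) at almost every time at which it lies in $A$. Rescalings and concatenations of admissible curves are admissible. Admissible curves have property $(\ast)$, so they satisfy (10).

**A discontinuous Lyapunov function.** Define
$$W(x)=\sup\Big\{\int_0^T\|y(t)\|_{\mathbf d}^{m+\mu}\,dt:\ y\text{ is admissible},\ y(0)=x\Big\}.$$
By (1), $W$ is $\mathfrak d$-homogeneous of degree $m$. By (10) and (2),
$$0\le W(x)\le\int_0^\infty\beta(M\|x\|_{\mathbf d},t)^{m+\mu}\,dt=\frac{M^m\|x\|_{\mathbf d}^m}{m\lambda}. \tag{16}$$
The upper envelope $\overline W(x)=\inf_{\eta>0}\sup_{x+\eta\mathbb B}W$ has the same two properties. It is upper semicontinuous and therefore measurable.

**Decrease along shifted segments.** For $x\ne\mathbf 0$ and $z\in\mathbb R^n$, put
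$$\psi_z(x)=x+\mathbf d(\ln\|x\|_{\mathbf d})\,z.$$
The map $\psi_z$ commutes with $\mathbf d$. As $z\to\mathbf 0$, it tends to the identity in $C^1$ on the compact set $A'=\{\delta/4\le\|x\|_{\mathbf d}\le4R\}$. Choose $\gamma>0$ such that, for $\|z\|\le\gamma$, $x\in A'$ and $v\in F(x)$,
$$\frac12\le\frac{\|\psi_z(x)\|_{\mathbf d}}{\|x\|_{\mathbf d}}\le2,\qquad\|\psi_z(x)-x\|<\frac1k,\qquad\Big\|\frac{\partial\psi_z(x)}{\partial x}v-v\Big\|<\frac1k. \tag{17}$$
By dilation, the bounds on the ratio hold for all $x\ne\mathbf 0$.

Fix $x\ne\mathbf 0$ and $v\in F(x)$, and consider the curves
$$y(t)=\psi_z(x+tv),\qquad0\le t\le\tau,\quad\|z\|\le\gamma.$$
For small $\tau>0$, all of them satisfy $\frac14\|x\|_{\mathbf d}\le\|y(t)\|_{\mathbf d}\le4\|x\|_{\mathbf d}$. Their rescalings are
$$y_s(t)=\psi_z(x'+tv'),\qquad x'=\mathfrak d(s)x,\quad v'=e^{\mu s}\mathfrak d(s)v\in F(x').$$
Thus $y_s$ can meet $A$ only if $x'\in A'$, which happens for finitely many $s\in\mathcal S$. For these $s$ and for sufficiently small $\tau$, continuity and (17) give $\|y_s-x'\|\le1/k$ and $\|\dot y_s-v'\|\le1/k$, uniformly in $\|z\|\le\gamma$. These inequalities imply (15), so $y$ is admissible.

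Following $y$ by an arbitrary admissible curve, we obtain, for all small $\tau>0$ and all $\|z\|\le\gamma$,
$$W(\psi_z(x+\tau v))\le W(\psi_z(x))-\tau\big(\|x\|_{\mathbf d}/4\big)^{m+\mu}. \tag{18}$$
The maps $z\mapsto\psi_z(x)$ and $z\mapsto\psi_z(x+\tau v)$ are homeomorphisms of $\mathbb R^n$. Taking upper envelopes in $z$ therefore shows that (18) also holds for $\overline W$ when $\|z\|<\gamma$.

**Smoothing.** Let $\kappa$ be a $C^\infty$ probability density with compact support in $\{\|z\|<\gamma\}$. Put $V(\mathbf 0)=0$ and, for $x\ne\mathbf 0$,
$$V(x)=\int\overline W(\psi_z(x))\,\kappa(z)\,dz=\|x\|_{\mathbf d}^{-\operatorname{tr}G_{\mathbf d}}\int\overline W(w)\,\kappa\big(\mathbf d(-\ln\|x\|_{\mathbf d})(w-x)\big)\,dw.$$
The first expression shows that $V$ is $\mathfrak d$-homogeneous of degree $m$. The second shows that $V$ is $C^\infty$ away from the origin, since $\overline W$ is locally bounded. By (16) and (17),
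$$0\le V(x)\le C\|x\|_{\mathbf d}^m,\qquad C=\frac{(2M)^m}{m\lambda},$$
so $V$ is continuous at the origin. Integrating (18) for $\overline W$ against $\kappa$ gives
$$V(x+\tau v)\le V(x)-\tau\big(\|x\|_{\mathbf d}/4\big)^{m+\mu}.$$
Since $F(x)$ is nonempty and $V\geq0$, this shows that $V(x)>0$. Dividing by $\tau$ and letting $\tau\to0$, we get
$$\frac{\partial V(x)}{\partial x}\,v\le-\big(\|x\|_{\mathbf d}/4\big)^{m+\mu}\le-\Big(\frac{V(x)}{4^mC}\Big)^{1+\mu/m},$$
which is (14). ∎
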